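# Provably Efficient $p$-Laplacian Learning on Graphs, Uniformly in $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph $p$-Laplacian regularization is a standard method for semi-supervised learning with few labels, and high-dimensional data call for a large $p$. Existing fast solvers control the energy, which for large $p$ says little about the predicted labels. We give a deterministic algorithm that computes every prediction to inverse-polynomial accuracy in $m^{1+o(1)}$ time on a graph with $m$ edges and $n$ vertices. The bound is uniform over all $p\ge2$ and allows exponentially large weight ratios. To our knowledge, the best previous bound with this uniformity was $\widetilde O(mn)$.

## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole graph by minimizing a smoothness energy (Zhu et al., 2003). The quadratic energy degenerates when labels are scarce (Nadler et al., 2009). A standard remedy penalizes the $p$-th power of the differences across edges, with $p$ larger than the dimension of the data (El Alaoui et al., 2016; Slepčev and Thorpe, 2019).

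Large exponents create a computational obstacle. Kyng et al. (2015) observed that convex programming must then be run to very high accuracy before it determines the values at most vertices. For example, join one unlabeled vertex to labels $0$ and $1$, and another to labels $0$ and $1/2$. Predicting $3/8$ instead of $1/4$ at the second vertex raises the energy by a relative amount of at most $(3/4)^p$. Gaussian weights with a small bandwidth have a similar effect even at $p=2$.

Later flow algorithms minimize the energy in almost-linear time, but this obstacle has remained. We therefore ask:

> *Can all predictions of $p$-Laplacian learning be computed in almost-linear time, however large $p$ is?*

We show that they can.

**Our contributions.** Our algorithm resembles in outline the design that Zhao et al. (2022) introduced for zero-sum Markov games. Their method alternates an inexact, mirror-descent **Greedy Step** with an **Iteration Step**. It stores policies and obtains values from them, and it carries errors between rounds through a concentrability coefficient.

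Here the role of the policy is played by a positive circulation, which up to scaling is the stationary occupancy measure of a random walk. We never maintain the vector of predictions. Three difficulties arise.

1. In the **Iteration Step**, we read off and fix differences across edges. Each such decision changes the remaining problem. We show that the resulting errors only add up.
2. The concentrability coefficient cannot be assumed small. We prove that its sum over all rounds is $m^{1+o(1)}$, although there may be far more than $m$ rounds.
3. The **Greedy Step** must cost about as much as that coefficient, and hence usually much less than $m$. We achieve this with a short sequence of proximal problems, each solved by pushing flow around cycles.

Section 4 analyzes an idealized algorithm with exact Greedy Steps. Section 5 gives the fast algorithm and the main theorem.

## 2 Related Work

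One line of work minimizes the energy to high accuracy, using iterative refinement (Adil et al., 2019; Kyng et al., 2019) or an almost-linear interior point method (Chen et al., 2022). The latter reaches error $\exp(-\mathrm{polylog}\,m)$, which is the accuracy needed when $p$ and the logarithms of the weights are polylogarithmic. The example above shows that an energy guarantee needs $\Omega(p)$ bits in general. Flores et al. (2022) and Livne (2026) use continuation in $p$. We know of no worst-case pointwise bound for these methods that is uniform in $p$.

A second line measures accuracy in the solution itself (Hochbaum and Shanthikumar, 1990). Applied on a fine grid, the algorithm of Ahuja et al. (2003) handles any convex edge penalty in $\widetilde O(mn)$ operations. Kyng et al. (2015) obtain the same bound for the limit $p=\infty$.

Our implementation uses the dynamic minimum-ratio cycle structure of Chen et al. (2024). Contracting arcs that carry large flow appears in Orlin (1993), and in the algorithm of Chen et al. (2024) for strongly connected components. Liu (2025) exploits the certificate obtained when no improving cycle exists. Our subroutine is related to dual averaging (Nesterov, 2009), and its repeated use resembles the residual recursion of Sherman (2017). Lemma 1 uses the cut characterization of max-balanced graphs (Schneider and Schneider, 1991).

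From Zhao et al. (2022), who build on Perolat et al. (2015), we take the names of the two steps and the term concentrability. We do not use their theorems, which require discounting and bounded concentrability.

## 3 Preliminaries

### 3.1 $p$-Laplacian Learning

The input is a connected graph with weights $w_e>0$, lengths $\ell_e\ge1$, and labels in $[0,1]$ on a nonempty set of vertices. The prediction $u_p$ is the extension $v$ of the labels that minimizes

$$\sum_{e=\{i,i'\}} w_e\left|\frac{v(i)-v(i')}{\ell_e}\right|^p .$$

This form includes the normalizations of Slepčev and Thorpe (2019) and Kyng et al. (2015). We seek $v$ with $\|v-u_p\|_\infty\le\epsilon$.

Fix a constant $c\ge1$ and put $B=m^c$. We assume that $|\log w_e|$, $\ell_e$ and $1/\epsilon$ are at most $B$, with weights given by their logarithms. Arithmetic on $O(\log m)$-bit numbers, including rounded $\exp$ and $\log$, has unit cost. We take $m$ larger than a constant depending on $c$.

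### 3.2 Regular Networks

Replace each edge by two opposite arcs. The *drop* on $a=(i,i')$ is $\sigma_a(v)=v(i)-v(i')$. Each arc has a *law* $\Lambda_a$, and at drop $\sigma$ it carries current $\exp(\Lambda_a^{-1}(\sigma))$. The *equilibrium* is the extension of the labels whose currents are conserved at all unlabeled vertices.

**Definition 1 (Regular network).** Let $m^2\le U\le m^{O(1)}$. A network is $U$-regular if its equilibrium has values in $[0,1]$ and every law is a $C^1$ function on $\mathbb R$ with

$$1/U\le\Lambda_a'\le1,\qquad \log\Lambda_a'\ \text{1-Lipschitz},\qquad |\Lambda_a^{-1}(\sigma)|\le U\ \text{ for }|\sigma|\le2 .$$

We assume that laws can be evaluated in unit time. Lemmas 1 and 2 reduce $p$-Laplacian learning to this setting.

During the algorithm an arc is either *live* or *frozen* at a prescribed drop $\beta_a$. The connected components of the frozen arcs are *clusters*. Initially, auxiliary frozen arcs join the labeled vertices into one cluster, with drops given by the labels.

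A *circulation* is a vector on the live arcs with zero net outflow from each cluster. Routing along a spanning forest of frozen arcs extends it to a *full circulation*, which is conserved at each vertex.

**Cycle Oracle.** We use Definition 3.7 and Theorem 3.8 of Chen et al. (2024), restated as Definition 2.1 and Theorem 4 by Liu (2025). Let $\kappa=\exp(-\log^{0.995}m)$ and fix $q,\delta\in(0,1)$. There is a deterministic structure that stores polynomially bounded gradients $g_a$, lengths $\lambda_a\in[m^{-O(1)},m^{O(1)}]$, and a flow. A call to **Push** does one of two things:

- It adds to the flow a full circulation $\Delta$ with $\sum_a\lambda_a|\Delta_a|=\delta$ and $g^\top\Delta\le-\kappa q\delta$.
- It certifies that $g^\top\Delta\ge-q\sum_a\lambda_a|\Delta_a|$ for every full circulation $\Delta$.

A push also reports some arcs. The flow on an unreported arc has changed by at most $\delta/\lambda_a$ since its last update or report. Any first $N$ pushes produce at most $N/(\kappa q)$ reports. Initialization takes time $m/\kappa$. A call, a report, an update of one arc, and a read of one flow value each take amortized time $1/\kappa$.

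The published interface lists updates only for reported arcs, and reads only of the whole flow. Its underlying cycle structure is fully dynamic and the flow is held in dynamic trees, which gives the single-arc operations used here.

### 3.3 Problem-Dependent Quantities

The *reference solution* $v^*$ is the extension of the labels that respects the frozen drops and whose live currents form a circulation. It exists uniquely, because it minimizes a strictly convex, coercive energy. It changes when clusters merge.

The algorithm keeps a *clock* $t$ and measures currents in units of $e^t$. In these units the reference currents are

$$f_a^*=\exp\big(\Lambda_a^{-1}(\sigma_a(v^*))-t\big).$$

Sums below run over live arcs unless stated otherwise.

**Definition 2 (Concentrability).** For a positive circulation $f$, let $C=\sum_a f_a^*/f_a$.

**Definition 3 (Potential).** With $F=U^{12}$, let

$$G_a(f_a)=\int_{f_a^*}^{f_a}\big[\Lambda_a(t+\log z)-\sigma_a(v^*)\big]dz,\qquad \Phi(f)=\sum_a\Big[G_a(f_a)-\log\frac{f_a}{24F}\Big].$$

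We can optimize $\Phi$ without knowing $v^*$. Drops are orthogonal to full circulations, so for any full circulation $\Delta$,

$$\nabla\Phi(f)^\top\Delta=\sum_{a\text{ live}}\Big(\Lambda_a(t+\log f_a)-\frac1{f_a}\Big)\Delta_a+\sum_{a\text{ frozen}}\beta_a\Delta_a. \tag{1}$$

## 4 Warm-up: Idealized Algorithm with Exact Greedy Steps

**Algorithm 1.** Set $t=U+\log(2U)$ and $f_a=1/(2U)$ on every live arc. Repeat the following until one cluster remains.

- **Greedy Step.** Decrease $t$ by $\log2$. Replace $f$ by the minimizer of $\Phi$ over positive circulations.
- **Iteration Step.** Freeze the live arcs with $f_a\ge F$, one at a time. If $a$ joins two clusters, let $\beta_a$ be $\Lambda_a(t+\log f_a)$ rounded to precision $U^{-6}$. Otherwise let $\beta_a$ be the drop already implied by its cluster.

Output the extension determined by the labels and the frozen drops.

Each round halves the unit of current. An arc is frozen once its current is so large in these units that the barrier barely affects it.

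**Theorem 1.** *On a $U$-regular network, Algorithm 1 stops after $O(U)$ rounds, and its output is within $U^{-3}$ of the equilibrium at every vertex. The concentrability coefficients $C_k$ after the Greedy Steps satisfy $\sum_kC_k=O(m\log m)$.*

The number of rounds grows with $p$ and with the range of the log-weights, while the total concentrability stays nearly linear. It therefore suffices to implement a round in time roughly proportional to its concentrability. The proof is in Appendix B.

## 5 Almost-Linear Algorithm with Inexact Greedy Steps

Let $\rho$ be the largest power of two below $\exp(-\log^{0.999}m)$. Put $\delta=\rho^8$ and $E_j=\rho^{-j}$, and let $L$ be least with $E_L\ge26F$. Then $L=O(\log^{0.001}m)$.

We keep $L+1$ cycle oracles, with $q_0=\rho^2$ and $q_j=\rho$ for $j\ge1$. If $f^0$ is the flow at the start of the Greedy Step, level $j$ works on

$$H_j(f)=\frac{\Phi(f)}{E_j}+\Big(1-\frac1{E_j}\Big)\sum_a\Big(\frac{f_a}{f_a^0}-1-\log\frac{f_a}{f_a^0}\Big).$$

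This is a proximal step with the log-barrier mirror map, and $H_0=\Phi$. Write $H_j(f)=\sum_ah_a(f_a)$. At a point $f$, a live arc has data

$$g_a=\frac{\Lambda_a(t+\log f_a)}{E_j}+\Big(1-\frac1{E_j}\Big)\frac1{f_a^0}-\frac1{f_a},\qquad \lambda_a=\sqrt{h_a''(f_a)}+\frac1{f_a^0}. \tag{2}$$

A frozen arc has gradient $\beta_a/E_j$ and length $1/(4nF)$.

**Algorithm 2.** Run Algorithm 1, replacing the exact minimization as follows. Set $z=f^0$. For $j=L,\dots,0$, set $x=z$ and $\tau=q_j$, and repeat:

1. Give oracle $j$ the data (2) at the extrapolated point $f=x+(z-x)/\tau$, and call Push.
2. If it pushes $\Delta$, add $\Delta$ to $z$.
3. If it certifies and $\tau<1$, increase $\tau$ until some arc needs new data or $\tau=1$.
4. If it certifies at $\tau=1$, end the level.

The final $z$ is the new flow. The data are kept only approximately and updated lazily, as specified in Appendix C.1.

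Extrapolation matters because the oracle is crude. With plain descent, the distance to a good flow can grow with every push, which weakens the oracle's certificate. Extrapolation gives a guarantee that depends only on the distance from the *starting* flow $x$ (Lemma 8).

**Theorem 2.** *On a $U$-regular network, Algorithm 2 returns a vector within $U^{-3}$ of the equilibrium at every vertex, in time $m\exp(O(\log^{0.999}m))$.*

**Theorem 3 (Main result).** *Under the assumptions of Section 3.1, for every $p\ge2$, a deterministic algorithm computes $v$ with $\|v-u_p\|_\infty\le\epsilon$ in time $m^{1+o(1)}$. The time bound depends only on $m$ and $c$.*

The running time matches the input size up to a subpolynomial factor. The proofs are in Appendix C.

### 5.1 Extension: Edge-Dependent Exponents

Lemma 2 treats each edge separately. Theorem 3 therefore also holds when each edge has its own exponent $p_e\in[2,B]$.

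## 6 Conclusion

We showed that the predictions of graph $p$-Laplacian learning can be computed in almost-linear time, uniformly over $p\ge2$. The subpolynomial factor is large, so the algorithm is not a practical one. A nearly linear bound, and accuracy beyond inverse-polynomial, remain open.

## Appendix A: Basic Results

The first two lemmas use the following observation. Let $d\neq0$ be the difference of two extensions of the labels. Then some level set $S=\{d>b\}$ is separated from its complement by a gap of at least $\|d\|_\infty/n$ in the values of $d$. All labeled vertices lie on one side of this cut. Hence any current that is conserved at unlabeled vertices has zero net flow across it.

**Lemma 1 (Large exponents).** *If $p,p'\ge p_0\ge2$, then $\|u_p-u_{p'}\|_\infty\le4nB^2/(p_0-1)$.*

*Proof.* Take the cut for $d=u_p-u_{p'}$ and orient its edges out of $S$. For either solution, let $\alpha^+$ be the largest slope $\sigma_e/\ell_e$ on the cut, and let $\alpha^-$ be the largest negated slope. Both lie in $[0,1]$.

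The optimality conditions conserve currents of magnitude $(w_e/\ell_e)|\sigma_e/\ell_e|^{p-1}$. Thus $(\alpha^\pm)^{p-1}\le mBe^{2B}(\alpha^\mp)^{p-1}$, and likewise for $p'$. This gives $|\alpha^+-\alpha^-|\le4B/(p_0-1)$ for both solutions.

Passing from $u_{p'}$ to $u_p$ raises $\alpha^+-\alpha^-$ by at least $2\|d\|_\infty/(nB)$. The claim follows. ∎

**Lemma 2 (Reduction).** *Let $p\ge2$ and $\theta\in(0,1)$, with $p$ and $1/\theta$ polynomially bounded. There is a regular network whose equilibrium is within $n\theta$ of $u_p$.*

*Proof.* Put $r=p-1$ and $k_e=pw_e\ell_e^{-p}$. The solution $u_p$ conserves the currents $I_e(\sigma)=k_e\,\mathrm{sign}(\sigma)|\sigma|^r$.

Let $\mathrm{lg}$ equal $\log$ on $[\theta,1]$, continued by its tangent lines outside that interval. Give both arcs of $e$ the current $J_e(\sigma)=k_e\exp(r\,\mathrm{lg}\,\sigma)$. At drop $\sigma$ we have $\Lambda'=\min\{1,\max\{\sigma,\theta\}\}/r$, so $\log\Lambda'$ is $1/r$-Lipschitz.

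The net current $\tilde I_e(\sigma)=J_e(\sigma)-J_e(-\sigma)$ is odd and increasing. Truncation to $[0,1]$ therefore does not increase the corresponding energy, and the equilibrium $\tilde u$ lies in $[0,1]$. So the network is regular for a polynomial $U$.

For $\sigma\in[-1,1]$ we claim

$$I_e(\sigma-\theta)\le\tilde I_e(\sigma)\le I_e(\sigma+\theta).$$

By oddness it suffices to take $\sigma\ge0$. The upper bound follows from $J_e(\sigma)\le k_e\max\{\sigma,\theta\}^r$. The lower bound is trivial for $\sigma\le\theta$. For $\sigma>\theta$ it follows from $\tilde I_e(\sigma)\ge k_e(\sigma^r-\theta^r)\ge k_e(\sigma-\theta)^r$.

If the cut for $d=\tilde u-u_p$ had a gap above $\theta$, every cut edge would carry more outward current under $\tilde u$ than under $u_p$. Both totals are zero, a contradiction. ∎

**Lemma 3 (Error propagation).** *Suppose an Iteration Step performs $k$ merges, each along an arc with $|\beta_a-\sigma_a(v^*)|\le\eta$. Then the change $d$ in the reference solution satisfies $\max d-\min d\le k\eta$.*

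*Proof.* The function $d$ is constant on old clusters. Consider a nontrivial level set $S=\{d>b\}$ that no merging arc crosses. It is a union of new clusters, so both the old and the new currents balance across it. But currents leaving $S$ have strictly increased and currents entering it have strictly decreased, which is impossible.

So the range of $d$ is covered by the $k$ intervals spanned by the merging arcs. Each has length at most $\eta$. ∎

Define the *stiffness* $s_a(f)=f\Lambda_a'(t+\log f)$. For a level objective $H=\sum_ah_a$, put

$$D_a(y,f)=h_a(y_a)-h_a(f_a)-h_a'(f_a)(y_a-f_a),\qquad D=\sum_aD_a .$$

Also put $\|\Delta\|=\sum_a|\Delta_a|/f_a^0$ and $\mathcal S=\{a:s_a(f_a^0)\ge1\}$.

**Lemma 4 (Curvature).** *Let $\omega_a=\sqrt{h_a''}$.*

1. *$\omega_a(f)$ is nonincreasing, while $f\omega_a(f)$ is nondecreasing and at least $1$.*
2. *$\omega_a(f_a)|y_a-f_a|\le1+2D_a(y,f)$ for positive $y,f$.*
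3. *For positive $x,f$ and $y\ge f^0$, the lengths (2) at $f$ satisfy*
$$\sum_a\lambda_a|y_a-x_a|\le13\|y-x\|+2|\mathcal S|+3D(y,f)+2D(x,f).$$

*Proof.* We drop the index $a$. We have $\omega(f)^2=(1+s(f)/E_j)/f^2$, and $\log s$ has slope in $[0,2]$ as a function of $\log f$. This proves part 1.

For part 2, put $u=\omega(f)|y-f|$. Part 1 gives $\omega(z)\ge\omega(f)/(1+\omega(f)|z-f|)$ for all $z>0$. Integrating $\omega^2$ twice gives $D(y,f)\ge u-\log(1+u)\ge(u-1)/2$.

For part 3, note that part 2 gives $\omega(f)|y-x|\le2+2D(y,f)+2D(x,f)$. There are three cases.

- For an arc in $\mathcal S$, this bound suffices.
- If $f<f^0/8$, then $u\ge7$, so $D(y,f)\ge3$ absorbs the constant $2$.
- Otherwise $\omega(f)\le8\omega(f^0)\le12/f^0$.

Adding $|y-x|/f^0$ and summing over arcs finishes the proof. ∎

## Appendix B: Proof for Section 4

**[Proof sketch]** We compare each Greedy Step with the flow obtained by adding the growth of the reference currents to $f^0$. This comparator lowers the potential, and the decrease pays for the next concentrability coefficient.

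A *checkpoint* is the initial state or the state after a Greedy Step. We maintain the invariant

$$\Phi\le U,\qquad f_a^*\le12F\ \text{ for all live }a \tag{3}$$

at all checkpoints.

Since $\Lambda'\ge1/U$,

$$G_a(f)\ge\frac1U\Big(f\log\frac f{f_a^*}-f+f_a^*\Big)\ge\frac1U\big(\sqrt f-\sqrt{f_a^*}\big)^2 . \tag{4}$$

If $f_a^*\le12F$, this gives $f\le24F+2UG_a(f)$ for every $f>0$. Hence

$$G_a(f)-\log\frac f{24F}\ge\frac{G_a(f)}2\ge0. \tag{5}$$

Initially $e^{-2U}f_a\le f_a^*\le f_a$, so $G_a\le f_a\log(f_a/f_a^*)\le1$. Thus $\Phi=O(m\log m)$, $C\le2m$, and (3) holds.

### Iteration Step

**Lemma 5.** *Assume (3). Every merging arc has $|\beta_a-\sigma_a(v^*)|\le U^{-4}$. Every arc that stays live has $f_a^*\le4F$ at the checkpoint, and its reference log-current changes by at most $U^{-2}$.*

*Proof.* By (3)–(5), $\sum_aG_a\le2U$ and $|\sqrt{f_a}-\sqrt{f_a^*}|\le\sqrt2\,U$.

If $f_a\ge F$, then $|\log(f_a/f_a^*)|\le6U^{-5}$. Since $\Lambda'\le1$, the first claim follows. If $f_a<F$, then $f_a^*\le4F$. By Lemma 3, drops change by at most $nU^{-4}$, so log-currents change by at most $nU^{-3}\le U^{-2}$. ∎

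There are fewer than $n$ merges in total. While (3) holds, the reference solution therefore stays within $U^{-3}$ of the equilibrium.

In particular, reference log-currents stay in $[-U,U]$. The bound $f_a^*\le4F$ then forces termination within $O(U)$ rounds. With one cluster left, the output equals the reference solution. So (3) implies correctness, however the Greedy Step is implemented.

### Greedy Step

Fix a checkpoint satisfying (3), with flow $f^0$, potential $\Phi^0$, concentrability $C$ and reference currents $b$. Let $\chi\in\{0,1\}$ indicate whether the following Iteration Step freezes an arc. From here on, $t,\Phi,f^*,s_a$ and the set of live arcs refer to the next Greedy Step. Define

$$c_a=\frac{b_a}{f_a^0},\qquad \Gamma=\sum_a\Big(\min\{1,c_a\}+\min\{1,s_a(f_a^0)\}\Big),\qquad y=f^0+f^*-b .$$

The comparator $y$ is a circulation, and $|\mathcal S|\le\Gamma$.

**Lemma 6 (Comparator).**

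1. *$f_a^*\le12F$, $y\ge f^0$ and $\|y-f^0\|\le2C$.*
2. *$\Phi(y)\le\Phi^0-\Gamma/64+\chi$.*
3. *$\Phi(f^0)-\Phi(y)\le26FC$.*
4. *For every positive $z$, $\sum_af_a^*/z_a\le12\Gamma+12D(y,z)$, where $D$ is taken for $\Phi$.*

*Proof.* (1) By Lemma 5, $f_a^*=2e^{\xi_a}b_a$ with $|\xi_a|\le\chi U^{-2}$. Thus $1.5b_a\le f_a^*\le3b_a$ and $1+c_a/2\le y_a/f_a^0\le1+2c_a$.

(2) Drop the index $a$. Put $d=f^0-b=y-f^*$, let $\nu$ be the old reference log-current, and define

$$\mathcal G(b,\nu)=\int_0^d\big[\Lambda(\nu+\log(1+u/b))-\Lambda(\nu)\big]du .$$

The old value of $G$ at $f^0$ is $\mathcal G(b,\nu)$, and the new value at $y$ is $\mathcal G(f^*,\nu+\xi)$.

With $d$ fixed, $\mathcal G$ is nonincreasing in its first argument. Shifting its second argument by $\xi$ multiplies it by at most $e^{|\xi|}$. So the new value is at most

$$\mathcal G(1.5b,\nu)+(e^{|\xi|}-1)\,\mathcal G(b,\nu).$$

Summed over arcs, the last term is at most $2\chi U^{-2}\cdot2U\le\chi$.

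The barrier term decreases by at least $\log(1+c/2)$. This exceeds $2/64$ when $c>1/4$, and is at least $c/4$ otherwise.

Suppose $c\le1/4$ and take $u\in[f^0/2,3f^0/4]\subseteq[0,d]$. The arguments of $\Lambda$ in $\mathcal G(b,\nu)$ and $\mathcal G(1.5b,\nu)$ differ by at least $\log(9/7)>1/4$. The larger one lies in $t+\log f^0+[0,\log2]$. Therefore

$$\mathcal G(b,\nu)-\mathcal G(1.5b,\nu)\ge\frac{f^0}4\cdot\frac14\cdot\frac{\Lambda'(t+\log f^0)}2=\frac{s(f^0)}{32}.$$

So each live arc gains at least $1/64$ of its term in $\Gamma$. By (5), removing the newly frozen arcs does not raise the potential.

(3) Convexity and $\Lambda'\le1$ bound the contribution of arc $a$ by

$$\Big(1+f_a^0\log_+\frac{f_a^*}{f_a^0}\Big)\frac{y_a-f_a^0}{f_a^0}\le(1+f_a^*)\,2c_a\le26Fc_a .$$

(4) We have $f_a^*/y_a\le6\min\{1,c_a\}$, and Lemma 4 gives $y_a/z_a\le2+2D_a(y,z)$. Multiply and sum. ∎

**[Proof for Theorem 1]** Let $z$ be the exact minimizer and put $R=\Phi(y)-\Phi(z)$. First-order optimality gives $R=D(y,z)\ge0$. By Lemma 6, the next checkpoint satisfies

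$$\Phi^+\le\Phi^0-\Gamma/64-R+\chi,\qquad C^+\le12(\Gamma+R).$$

Since $\sum\chi\le2m$, the potential stays $O(m\log m)\le U$, which preserves (3). Summing over rounds and using $\Phi\ge0$ gives $\sum_kC_k=O(m\log m)$. ∎

## Appendix C: Proof for Section 5

**[Proof sketch]** We first specify the lazy updates. We then show that one level nearly matches the comparator $y$. The loss grows by a factor $O(1/\kappa)$ per level, and the smaller tolerance of level $0$ absorbs it.

### C.1 Lazy Updates

The flow is the sum of the oracles' flows and one explicit array. For each oracle we keep a second copy, which replays the same operations at the end of each round. This lets us read $f_a^0$, $x_a$ and $z_a$ exactly at any time.

**Sleeping arcs.** Each live arc is asleep or awake. Initially, and at the end of each round in which it was awake, an arc goes to sleep and records its flow $\tilde f$ and the clock $\tilde t$. In oracle $j$ it receives length $2/\tilde f$ and gradient $(\Lambda_a(\tilde t+\log\tilde f)-1/\tilde f)/E_j$.

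The arc wakes when an oracle reports it or when its *timer* fires. The timer fires at the first clock decrease after which

$$\tilde f\,\big[\Lambda_a(\tilde t+\log\tilde f)-\Lambda_a(t+\log\tilde f)\big]>\delta .$$

That time is found by binary search and kept in a priority queue.

**Awake arcs.** A *refresh* reads $\hat z_a=z_a$, sets $\hat f_a=f_a$, and stores the data (2) as $\hat g_a,\hat\lambda_a$. An awake arc is refreshed on waking, at the start of each level, and whenever it is reported. It is also refreshed when the growth of $\tau$ makes

$$\hat\lambda_a\,\big|x_a+(\hat z_a-x_a)/\tau-\hat f_a\big|=\delta .$$

These last events are kept in a second priority queue.

**Small flows.** Put $\vartheta_0=U^{-2}$ and $\vartheta_j=U^{-2}/100$ for $j\ge1$. Before any other operation, as long as an awake arc has $\hat f_a<\vartheta_j$, we do the following. We wake its reverse if that arc is live, push flow of stored length $\delta$ around the two arcs, and refresh them. Such pushes are recorded in the explicit array.

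**Idle rounds.** After a round with no push and no awake arc, we jump to the next timer. The skipped rounds would have had the same data and certificates, so the analysis includes them.

**Lemma 7 (Pushes and certificates).** *Consider a level with objective $H$ and tolerance $q$, in a round that starts from (3) and $C\le U^2$. Put $\mathcal P(z,\tau)=\tau\,(H(f)-H(x))$.*

1. *Each push has $\|\Delta\|\le2\delta$ and lowers $\mathcal P$ by at least $\kappa q\delta/2$.*
2. *While $\tau$ grows, and at the end of the level, every circulation $\Delta$ satisfies $\nabla H(f)^\top\Delta\ge-3q\sum_a\lambda_a|\Delta_a|$.*
3. *Throughout the level, $U^{-3}\le f_a\le U^{17}$.*

*Proof.* We argue by induction over the operations. We first show that the stored data satisfy

$$0.9\lambda_a\le\hat\lambda_a\le1.1\lambda_a,\qquad|\hat g_a-g_a|\le\rho^4\hat\lambda_a. \tag{6}$$

For an awake arc, $\hat\lambda_a|f_a-\hat f_a|\le2\delta/q\le2\rho^6$, so (6) follows from Lemma 4(1).

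For a sleeping arc, $f_a$ and $f_a^0$ are within a factor $1\pm O(\rho^6)$ of $\tilde f$. Its timer has not fired and $t\le\tilde t-\log2$, so $s_a(\tilde f)\le2\delta$. This gives (6). It also gives $\tilde f\le2\delta U$, so the Iteration Step need only inspect awake arcs.

Next consider a small-flow push. Let $X\ge1/\vartheta_j$ be the sum of $1/\hat f$ over its live arcs. All values $f_a^0$ are at least $\vartheta_0/2$, because this rule was enforced at level $0$ before each arc went to sleep (or by initialization).

The two gradients sum to at most $O(U)+4(1-1/E_j)/\vartheta_0-X\le-X/2$. Since $\omega(f)\le2/f+1$, the two lengths sum to at most $7X$. So this push meets the oracle's guarantee.

By (1), $g^\top\Delta=\nabla H(f)^\top\Delta$ on full circulations. By (6) and Taylor's theorem, any push therefore changes $\mathcal P$ by at most

$$-\kappa q\delta+\rho^4\delta+2\delta^2/q\le-\kappa q\delta/2 .$$

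The bound on $\|\Delta\|$ follows from $\lambda_a\ge1/f_a^0$. This proves part 1.

For part 2, extend $\Delta$ along a spanning forest of frozen arcs. Live arcs have $\lambda_a\ge1/F$, so the extension adds at most $\frac14\sum_a\lambda_a|\Delta_a|$ to its length. Now apply the certificate and (6).

For part 3, the small-flow rule gives the lower bound. For the upper bound, $\partial_\tau\mathcal P=-D(x,f)\le0$, so $H(f)\le H(x)$ throughout. Since $E_jH_j\ge\Phi$ is pointwise nondecreasing in $j$, we get $\Phi(f)\le\Phi(f^0)$. Lemma 6 bounds this by $U^{15}$, and (4) and (5) finish the proof. ∎

By part 3, all oracle inputs are polynomially bounded. The slack in (6) allows them, and the event times, to be rounded to $O(\log m)$ bits.

### C.2 Greedy Step

**Lemma 8 (One level).** *Suppose a level starts at $x$, makes $N$ pushes and ends at $z$. Put $M=2\delta N$ and $Y=H(x)-H(y)$. Then $\|z-x\|\le M$, and*

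$$\frac{\kappa q}4M+\int_q^1D(x,f)\,d\tau\le H(x)-H(z), \tag{7}$$

$$H(z)+\frac{\kappa q}4M\le H(y)+7qY_++39q\big(\|y-x\|+\Gamma\big). \tag{8}$$

*Proof.* The function $\mathcal P$ starts at $0$ and ends at $H(z)-H(x)$. Lemma 7(1) and $\partial_\tau\mathcal P=-D(x,f)$ give (7) and the bound on $\|z-x\|$.

For (8), use the three-point identity

$$D(x,f)=Y+D(y,f)+\nabla H(f)^\top(y-x).$$

While $\tau$ grows, Lemmas 7(2) and 4(3) bound the last term from below. With $Z=39q(\|y-x\|+\Gamma)$ and $9q\le1$, we obtain $(1+6q)D(x,f)\ge Y-Z$. Hence

$$\int_q^1D(x,f)\,d\tau\ge(1-7q)(Y-Z)_+\ge Y-Z-7qY_+ .$$

Substituting into (7) gives (8). ∎

Write $\lesssim$ for inequality up to a factor $\rho^{-o(1)}$ that is uniform over rounds. Our parameters give $(O(1)/\kappa)^{L+1}=\exp(O(\log^{0.996}m))\lesssim1$.

**Lemma 9 (One round).** *Let $z$ be the output of the Greedy Step. Put $R=\Phi(y)-\Phi(z)$ and $K=C+\Gamma$. Then*

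$$R_-\lesssim\rho K,\qquad C^+\lesssim\Gamma+R_++\rho C .$$

*At each level, the right side of (7) is $\lesssim(K+R_+)/\rho$.*

*Proof.* Subtract the constant $\Phi(y)/E_j$ from $H_j$. Then $0\le H_j(y)\le2C$ and $H_0(y)=0$.

Let $z_j$ be the output of level $j$, and put $z_{L+1}=f^0$. Let $M_j$ be the value of $M$ at level $j$. Define

$$e_j=H_j(z_j),\qquad\bar M_j=\sum_{i=j}^LM_i,\qquad A_j=(e_j)_++\rho\bar M_j .$$

By (7) and the monotonicity of $E_jH_j$ in $j$,

$$E_je_j\le E_jH_j(z_{j+1})\le E_{j+1}e_{j+1}.$$

Since $e_0=-R$, it follows that $-e_j\le R_+$ and $H_j(z_{j+1})\le(e_{j+1})_+/\rho$. Lemma 6(3) gives $A_{L+1}\le C$.

For $j\ge1$ we have $q_j=\rho$ and $\|y-z_{j+1}\|\le2C+\bar M_{j+1}$. So (8) gives

$$e_j+\frac{\kappa\rho}4M_j\le2C+7(e_{j+1})_++39\rho\,(2C+\bar M_{j+1}+\Gamma)\le39(A_{j+1}+K).$$

Thus $A_j\le(200/\kappa)(A_{j+1}+K+R_+)$. Iterating gives $A_j\lesssim K+R_+$ for all $j\ge1$, which proves the last claim.

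At level $0$ we have $q_0=\rho^2$, and (8) gives

$$-R+\frac{\kappa\rho^2}4M_0\le39\rho\,(A_1+K)\lesssim\rho\,(K+R_+).$$

Hence $R_-\lesssim\rho K$ and $\rho^2\bar M_0\lesssim R_++\rho K$.

Finally, apply the last certificate to $y-z$, and use Lemma 4(3) with $x=f=z$:

$$D(y,z)=R-\nabla\Phi(z)^\top(y-z)\le R+3\rho^2\big[13(2C+\bar M_0)+2\Gamma+3D(y,z)\big].$$

So $D(y,z)\lesssim R_++\rho K$, and Lemma 6(4) bounds $C^+$. ∎

**[Proof for Theorem 2]** At a checkpoint put $\Psi=\Phi+\sqrt\rho\,C$. Lemmas 6(2) and 9 give

$$\Psi^+\le\Phi^0-\frac\Gamma{64}-R_++\chi+\rho^{1-o(1)}K+\rho^{1/2-o(1)}(\Gamma+R_++\rho C).$$

For large $m$ this implies

$$\Psi^+\le\Psi-\frac{\sqrt\rho}2(K+R_+)+\chi .$$

Initially $\Psi=O(m\log m)$, and $\sum\chi\le2m$. So $\Psi\le U$ throughout. This preserves (3) and $C\le U^2$, and correctness follows as in Appendix B. Since $\Psi\ge0$,

$$\sum_{\text{rounds}}(C+\Gamma+R_+)=O(m\log m/\sqrt\rho). \tag{9}$$

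It remains to count operations.

- **Pushes and reports.** By (7), Lemma 9 and (9), there are $m\rho^{-O(1)}$ pushes. The oracle guarantee gives the same bound for reports.

- **Timers.** During a sleep, each clock decrease adds at most $s_a(\tilde f)\le2s_a(f_a^0)$ to the timer expression. So each firing accounts for at least $\delta/2$ of $\sum\Gamma$, and distinct firings use distinct terms. By (9), there are $m\rho^{-O(1)}$ wakings of all kinds.

- **Refreshes caused by $\tau$.** The quantity that triggers such a refresh moves at speed at most $(2\lambda_a|f_a-x_a|+1)/q$. By Lemma 4(2),
$$\lambda_a|f_a-x_a|\le1+2D_a(x,f)+\frac{|z_a-x_a|}{qf_a^0}.$$
A level with $W$ awake arcs therefore has at most
$$\frac1{\delta q}\Big(3W+4\int_q^1D(x,f)\,d\tau+\frac{2M}q\Big)$$
such refreshes. By (7), Lemma 9 and (9), their total is $m\rho^{-O(1)}$.

- **Remaining work.** At least one of any two consecutive executed rounds contains a push or a waking. Each arc is frozen at most once. Clusters and their internal drops are maintained by union-find with offsets.

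Each operation takes amortized time $\rho^{-O(1)}$. The total is $m\rho^{-O(1)}=m\exp(O(\log^{0.999}m))$. ∎

**[Proof for Theorem 3]** Replace $p$ by $\min\{p,\,1+12nB^3\}$. By Lemma 1, this changes $u_p$ by at most $\epsilon/3$. Apply Lemma 2 with $\theta=\epsilon/(3n)$, choosing the polynomial $U$ large enough that $U^{-3}\le\epsilon/3$. This choice can be made in terms of $m$ and $c$ alone. Theorem 2 then gives total error at most $\epsilon$ in time $m^{1+o(1)}$. ∎
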